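# Ginzburg–Landau Flow Maximizes the Margin of Type-II Vortices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the long-time behavior of $N$ well-separated magnetic vortices under the Ginzburg–Landau gradient flow on the plane, for every $N\ge2$ and every type-II coupling. The interaction energy is an exponential-type loss of homogeneous functions, so we can adapt the smoothed normalized margin that Lyu and Li used for neural networks. We show that this margin increases, that the field resolves into $N$ unit vortices, and that their minimal distance is $\log t-\frac12\log\log t+O(1)$. Divided by $\log t$, the centers converge to a KKT point of the problem of packing $N$ equal disks with least second moment. Conversely, every KKT point with positive multipliers on all contacts is a limit. Optimal packings and hexagonal pieces of the Abrikosov lattice attract all nearby data. Finally, we list all limits for $N\le4$: four vortices can converge to a continuum of rhombi, but never to the cell of the Abrikosov lattice.

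## 1 Introduction

A basic question about superconductors is which pattern a cluster of magnetic vortices forms when it is left to relax. The standard model describes the material by a pair $u=(\psi,A):\mathbb R^2\to\mathbb C\times\mathbb R^2$ with energy
$$E(u)=\frac12\int_{\mathbb R^2}|(\nabla-iA)\psi|^2+(\operatorname{curl}A)^2+\frac\lambda2(1-|\psi|^2)^2 .$$
Relaxation is the gradient flow
$$\partial_tu=-E'(u).\tag{1}$$
In the type-II range $\lambda>1/2$, vortices of degree one repel each other. Gustafson and Sigal (2006) proved that a solution starting near $N$ distant vortices stays near such a configuration, and derived a law of motion for the centers. The error in that law does not decay in time, while the force does. Their theorem therefore leaves the behavior as $t\to\infty$ open.

It is natural to ask whether the vortices escape, how fast, and in what shape. The difficulty with the shape is that forces depend exponentially on distances. A bounded displacement, invisible after rescaling, changes them by a constant factor.

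The same difficulty occurs in learning theory. Lyu and Li (2020) studied losses $\sum_n\ell(q_n(\theta))$, where $\ell$ has an exponential tail and each $q_n$ is homogeneous. They found a smoothed normalized margin that increases along gradient flow, at a rate that controls the turning of $\theta$. We apply their idea with vortex positions as parameters, pairs of vortices as data points, and distances as margins.

### 1.1 Main Results

Apart from regularity, we need two conditions.

1. **Type-II Coupling.** The constant $\lambda>1/2$ is fixed and arbitrary.
2. **Separation.** At some time, the field is close to $N$ distant unit vortices. Their arrangement is arbitrary.

**Our Contribution.** Define the *normalized margin* of the centers $z=(z_1,\dots,z_N)$ as $\min_{i\ne k}|z_i-z_k|/|z|$. We answer three questions.

First, *how does the cluster expand?* A smoothed version of the normalized margin increases. The minimal distance is $\log t-\frac12\log\log t+O(1)$, and the field approaches a superposition of vortices at the rate $t^{-1}(\log t)^{1/4}$.

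Second, *does it have a limit shape?* It does: $z(t)/\log t$ converges to a KKT point $\omega$ of a disk-packing problem. The excess energy is asymptotic to $M|\omega|^2/t$, with an explicit constant $M$.

Third, *which shapes occur?* Every KKT point with positive multipliers on all contacts occurs, and isolated sets of local minimizers are attractors. The case $N=4$ shows that positivity cannot be dropped.

## 2 Related Work

**Dynamics of Magnetic Vortices.** Demoulini and Stuart (1997) studied (1) in the self-dual regime, and Zhao (2026) proved convergence near the self-dual vortices. Spirn (2002) and Sandier and Serfaty (2004) derived laws of motion in bounded domains as the core size tends to zero. Sandier and Serfaty (2012) connected energy minimizers with the triangular lattice named after Abrikosov (1957). The Bessel interaction used below is classical in physics; see Speight (1997).

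**Comparison with Gustafson and Sigal (2006).** This is the closest work. For an initial force of size $O(\epsilon)$, their Theorem 1 bounds the remainder by $O(\epsilon\log^{1/4}\frac1\epsilon)$ and the error in the law of motion by $O(\epsilon^2\log^{3/4}\frac1\epsilon)$, for all times. We show that the force is eventually of order $1/t$, so their error bound exceeds it after a time of roughly $\epsilon^{-2}$.

The glued configuration, its approximate zero modes, its residual bound and its coercivity come from their paper. We prove the versions we need, because we require uniformity in the positions and an exponentially small relative error in the force. To our knowledge, the asymptotic results of Section 4 are new for every $N\ge2$.

**Margins and Directional Convergence.** Our key lemma adapts Lemma 5.1 of Lyu and Li (2020). As in their treatment of discrete steps, we lower the margin slightly to absorb errors. To pass from monotonicity to convergence, we follow Ji and Telgarsky (2020): we use their Kurdyka–Łojasiewicz inequality and their idea of tracking the gradient norm. Do, Jentzen and Kuckuck (2026) proved directional convergence for all definable gradient flows in finite dimensions. Our centers obey such a flow only up to an error driven by the field.

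**Other Works on Interacting Solitons.** For the damped Klein–Gordon equation, logarithmic separation was proved for two solitons (Côte et al., 2019), in dimension one (Côte et al., 2020), for certain symmetric clusters (Côte and Du, 2024), and for three and four solitons (Ishizuka, 2025, 2026a,b). Our existence proof uses topological shooting, as in Côte et al. (2011).

## 3 Preliminaries

**Basic Notations.** Fix $N\ge2$. For $z\in(\mathbb R^2)^N$ and a pair $e=\{i,k\}$, let $r_e(z)=|z_i-z_k|$ and $R(z)=\min_er_e(z)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and real inner product of $L^2$. Implicit constants depend on $N$ and $\lambda$. In statements about $t\to\infty$ they may depend on the solution, and in Appendices C–E on the given packing.

**Fields.** Put $\nabla_A=\nabla-iA$, $B=\operatorname{curl}A$ and $j=\operatorname{Im}(\bar\psi\nabla_A\psi)$. Then
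$$E'(u)=\big(-\Delta_A\psi-\lambda(1-|\psi|^2)\psi,\ (\partial_2B,-\partial_1B)-j\big).$$
For real $\chi\in H^2+C_b^\infty$, the field $u^\chi=(e^{i\chi}\psi,A+\nabla\chi)$ is *gauge equivalent* to $u$ and has the same energy. The gauge modes at $u$ are $G\chi=(i\chi\psi,\nabla\chi)$. For $\xi=(\xi_\psi,\xi_A)$, the adjoint is $G^*\xi=\operatorname{Im}(\bar\psi\xi_\psi)-\operatorname{div}\xi_A$.

**The Unit Vortex.** This is the smooth critical point $u_*=(\psi_*,A_*)=(f(r)e^{i\theta},a(r)\nabla\theta)$, with $0<f<1$ for $r>0$. Its translation modes are $-((\nabla_{A_*}\psi_*)_n,\,B_*\mathbf e_n^\perp)$ for $n=1,2$, where $\mathbf e_1^\perp=(0,1)$ and $\mathbf e_2^\perp=(-1,0)$. They are orthogonal, with squared norm
$$M=\tfrac12\|\nabla_{A_*}\psi_*\|^2+\|B_*\|^2.$$
We use two published facts. Here $K_0,K_1,I_0$ are modified Bessel functions.

- **(V1)** (Plohr, 1981; see Gustafson and Sigal, 2006, (7)). For $\lambda>1/2$ there are $m\in(1,2)$ and $\beta>0$ such that $|1-f|+|f'|=O(e^{-mr})$, $|j_*|\sim\beta K_1(r)$ and $B_*\sim\beta K_0(r)$ as $r\to\infty$. The field equations give the same upper bounds for derivatives.
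- **(V2)** (Gustafson and Sigal, 2000). There is $c>0$ such that $\langle E''(u_*)\xi,\xi\rangle\ge c\|\xi\|^2$ for all $\xi\in H^1$ orthogonal to the gauge and translation modes.

**Several Vortices.** Let $\psi_k,A_k,B_k,j_k,f_k$ denote the quantities of the unit vortex translated to $z_k$. The glued configuration and the *loss* are
$$v_z=\Big(\prod_k\psi_k,\ \sum_kA_k\Big),\qquad \mathcal L(z)=\sum_e\ell(r_e(z)),\qquad \ell=\frac{2\pi\beta^2}{M}K_0 .$$
Put $g=-\ell'$. Each of $\ell$, $g$ and $-g'$ equals $c\,r^{-1/2}e^{-r}(1+O(1/r))$, with the same $c>0$.

**Definable Functions.** The ratio $w=K_1/K_0$ solves $w'=w^2-w/r-1$, and $K_0'=-wK_0$. So $\mathcal L$ is definable in the Pfaffian closure of the real field, which is o-minimal (Speissegger, 1999). Write $\rho=|y|$, and let $\partial_\rho$ and $\nabla_\perp$ be the radial and tangential parts of the gradient.

- **(KL)** (Ji and Telgarsky, 2020, Lemma 3.6). Let $\Gamma$ be a definable $C^1$ function on an open subset of $\{\rho>1\}$, and let $c,q>0$. There are $\nu>0$ and a continuous $\Psi:[0,\nu)\to[0,\infty)$, which is $C^1$ with $\Psi'>0$ on $(0,\nu)$, such that $\Psi'(\Gamma)\,\rho\,|\nabla\Gamma|\ge1$ wherever $0<\Gamma<\nu$ and $|\nabla_\perp\Gamma|\ge c\rho^q|\partial_\rho\Gamma|$.

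## 4 Gradient Flow on Separated Vortices

### 4.1 Assumptions

- **(A1).** (Regularity). $u$ solves (1), and $u-u(0)\in C^1([0,\infty);H^1)$.
- **(A2).** (Type II). $\lambda>1/2$.
- **(A3).** (Separation). $u(0)$ is gauge equivalent to $v_{z^0}+\xi^0$, with $R(z^0)\ge1/\eta$ and $\|\xi^0\|_{H^1}\le\eta$.

Here $\eta>0$ is sufficiently small in terms of $N$ and $\lambda$. The class in (A1) is that of Gustafson and Sigal (2006), and Appendix F supplies such solutions for smooth data. We write
$$\mathcal E(t)=E(u(t))-NE(u_*),\qquad t_1=1/\mathcal L(z^0).$$

### 4.2 Main Theorem: Monotonicity of the Normalized Margin

For a configuration $y$ with $R(y)$ large, define
$$\bar\gamma=\frac R\rho,\qquad F=\log\frac1{\mathcal L},\qquad \tilde\gamma=\frac{F-\sqrt F}{\rho}.$$
Since $F=R+\frac12\log R+O(1)$, we have $(1-O(R^{-1/2}))\bar\gamma\le\tilde\gamma\le\bar\gamma\le\sqrt2$.

**Theorem 4.1.** Under (A1)–(A3), there are $\delta>0$ and $C^1$ curves $z(t)$ and $y(t)=z(t)+O(t^{-\delta})$ such that:

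1. $u(t)$ is gauge equivalent to $v_{z(t)}+\xi(t)$, with $\|\xi(t)\|_{H^1}\to0$;
2. $\frac d{dt}\tilde\gamma(y(t))>0$ for all $t\ge t_1$;
3. $R(z(t))\to\infty$ and $|\bar\gamma(z(t))-\tilde\gamma(y(t))|\to0$.

**Convergence Rates.** The limits in items 1 and 3 come with rates.

**Theorem 4.2.** Under (A1)–(A3), as $t\to\infty$,
$$R(z(t))=\log t-\tfrac12\log\log t+O(1),\qquad\|\xi(t)\|_{H^1}=O\big(t^{-1}(\log t)^{1/4}\big).$$

### 4.3 Main Theorem: Convergence to KKT Points

Maximizing $\bar\gamma$ is equivalent to the penny-packing problem of Graham and Sloane (1990):
$$\min\ \tfrac12|\omega|^2\qquad\text{s.t.}\quad r_e(\omega)\ge1\ \text{ for all }e.\tag{P}$$
A pair with $r_e(\omega)=1$ is a *contact*. A feasible $\omega$ is a *KKT point* if there are multipliers $\alpha_e\ge0$, vanishing off the contacts, such that
$$\omega=\sum_e\alpha_e\nabla r_e(\omega),\qquad\text{that is,}\qquad\omega_i=\sum_{k\ne i}\alpha_{ik}(\omega_i-\omega_k).\tag{2}$$
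It is *strict* if the multipliers can be chosen positive on every contact.

**Theorem 4.3.** Under (A1)–(A3), there is a KKT point $\omega$ of (P) such that
$$\lim_{t\to\infty}\frac{z(t)}{\log t}=\omega,\qquad\lim_{t\to\infty}t\,\mathcal E(t)=M|\omega|^2 .$$
For given $N$ and $\lambda$, the second limit takes only finitely many values.

We call $\omega$ the *limit shape*. The following converse needs no symmetry, rigidity or independence of the constraints.

**Theorem 4.4.** Assume (A2), and let $\omega$ be a strict KKT point. For every small $\eta$ there are a solution satisfying (A1) and (A3), and a constant vector $z_\infty$, such that
$$z(t)=\big(\log t-\tfrac12\log\log t\big)\,\omega+z_\infty+o(1).$$

### 4.4 Other Main Results

**Attractors.** Call a nonempty compact set $\mathcal K$ of feasible points *minimizing* if its points have a common norm and all other feasible points in some neighborhood of $\mathcal K$ have larger norm.

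**Theorem 4.5.** Let $\mathcal K$ be minimizing. If (A1)–(A3) hold with $\eta$ small in terms of $\mathcal K$, and $\operatorname{dist}(z^0/R(z^0),\mathcal K)\le\eta$, then the limit shape lies in $\mathcal K$. The following sets are minimizing:

1. the set of global minimizers of (P);
2. for $N=3k^2+3k+1$, the set of rotations of the centered regular hexagon of side $k$ in the unit triangular lattice.

**At Most Four Vortices.** A *chain* consists of collinear points with unit spacing. The *diamond* is the unit rhombus with angle $60^\circ$, which is the cell of the Abrikosov lattice.

**Theorem 4.6.** Up to rotation and relabeling, the limit shapes for $N\le4$ are exactly the following configurations, with centroid at the origin.

- $N=2$: the chain.
- $N=3$: the chain and the unit equilateral triangle.
- $N=4$: the chain; the star of three unit segments at $120^\circ$; the unit equilateral triangle with a unit segment attached outward at a vertex along its symmetry axis; and all unit rhombi with smaller angle in $(60^\circ,90^\circ]$.

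In particular, the diamond is never a limit shape, although it is a global minimizer of (P).

## 5 Proof Sketch: From the Field Equations to the Margin

This section outlines the argument and proves the key lemma in full. The other proofs are in the appendices. The first step, proved in Appendix A, reduces (1) to a perturbed gradient flow of $\mathcal L$.

**Proposition 5.1.** There is $\delta>0$ with the following property. Under (A1)–(A3), $u(t)$ is gauge equivalent to $v_{z(t)}+\xi(t)$ for a $C^1$ curve $z$, and there is a $C^1$ curve $y$ such that:

(a) $1/\mathcal L(y(t))\asymp t+t_1$, $\ |y(t)-z(t)|\lesssim(t+1/\mathcal E(0))^{-\delta}$, and $|y(t_1)-z^0|\lesssim1$.

(b) For $t\ge t_1$,
$$\dot y=-\nabla\mathcal L(y)+O(\mathcal L(y)^{1+\delta}).\tag{3}$$
If $\xi^0=0$, then $z(0)=z^0$, $\mathcal E(0)\asymp1/t_1$, and (3) holds for all $t\ge0$.

(c) $\|\xi\|_{H^1}=O(t^{-1}(\log t)^{1/4})$ and $\mathcal E\sim M\mathcal L(y)$ as $t\to\infty$.

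In the time $s$ defined by $ds=\mathcal L(y)\,dt$, equation (3) becomes
$$\frac{dy}{ds}=\nabla F+O(e^{-\delta F}).\tag{4}$$

**Lemma 5.2.** For $t\ge t_1$,
$$y\cdot\nabla F=F+O(\log F),\qquad\partial_\rho\tilde\gamma\asymp\frac{\sqrt F}{\rho^2},\qquad\frac{d\tilde\gamma}{ds}\gtrsim\frac{F^{-1/2}+|\nabla_\perp F|^2}{\rho}.$$

*Proof.* The weights $p_e=\ell(r_e)/\mathcal L$ sum to one and satisfy $p_e\lesssim e^{-(r_e-R)}$. We have $\nabla F=\sum_ep_e(1+O(1/r_e))\nabla r_e$. Euler's identity $y\cdot\nabla r_e=r_e$ gives
$$y\cdot\nabla F=\sum_ep_er_e+O(1)=R+O(1)=F+O(\log F).$$
Put $\sigma=1-\frac1{2\sqrt F}$. Then $\nabla_\perp\tilde\gamma=\sigma\nabla_\perp F/\rho$, and
$$\rho^2\partial_\rho\tilde\gamma=\sigma\,y\cdot\nabla F-F+\sqrt F=\tfrac12\sqrt F+O(\log F).$$
This proves the second claim and shows that $\rho\,\partial_\rho\tilde\gamma\asymp F^{-1/2}\partial_\rho F$.

By Lemma A.1, $|\nabla F|\asymp1$, so $|\nabla\tilde\gamma|\lesssim1/\rho$. Now (4) yields
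$$\rho\frac{d\tilde\gamma}{ds}\ge cF^{-1/2}(\partial_\rho F)^2+\tfrac12|\nabla_\perp F|^2-Ce^{-\delta F}.$$
The last claim follows because $(\partial_\rho F)^2+|\nabla_\perp F|^2\gtrsim1$ and $F$ is large. ∎

*Proof of Theorems 4.1 and 4.2.* Monotonicity is Lemma 5.2. Proposition 5.1(a) gives $R^{-1/2}e^{-R}\asymp1/t$ for large $t$, which is the stated formula for $R$. The remaining claims follow from (a), (c) and the comparison of $\tilde\gamma$ with $\bar\gamma$. ∎

Since $\tilde\gamma$ is bounded, Lemma 5.2 limits the total tangential motion. Appendix B deduces Theorem 4.3 from this. Monotonicity also traps the shape near a minimizing set, which gives Theorem 4.5 (Appendix D). Theorems 4.4 and 4.6 come from a local analysis of (3) in Appendices C and E.

## 6 Discussion and Future Directions

We have described the long-time behavior of every solution that comes close to $N$ distant unit vortices. Three questions remain.

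- Which non-strict KKT points are limit shapes? Our answer is complete only for $N\le4$.
- Do generic data converge to a local minimizer of (P)?
- Which solutions ever satisfy (A3)? For example, does a typical perturbation of the radial vortex of degree $N$ do so?

## A Reduction to the Vortex Centers

Throughout this appendix, $R=R(z)$ is large and $\varepsilon=R^{-1/4}e^{-R}$. Define $\delta$ by $1+2\delta=\min(m,5/4)$.

### A.1 The Glued Configuration

**Lemma A.1.** We have $|\nabla\mathcal L|\asymp\mathcal L\asymp R^{-1/2}e^{-R}$ and $|\nabla^2\mathcal L|\lesssim\mathcal L$. For each $z$ there is a vector $Z$ with $|Z|\lesssim1$ and $R(z+sZ)\ge R(z)+2s$ for all $s\ge0$.

*Proof.* Take $Z_i=\sum_{k\ne i}(z_i-z_k)/|z_i-z_k|$. The map $x\mapsto x/|x|$ is monotone, so $Z\cdot\nabla r_e\ge2$ for every $e$. Convexity of $r_e$ gives the last claim. Also $-Z\cdot\nabla\mathcal L\ge2\sum_eg(r_e)\gtrsim\mathcal L$. The other bounds follow from the asymptotics of $\ell$. ∎

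Write $D\psi_k=\nabla_{A_k}\psi_k$. Let $G$ be the gauge operator at $v_z$, let $L=E''(v_z)$, and set
$$T_{kn}=-\Big(D_n\psi_k\prod_{l\ne k}\psi_l,\ B_k\mathbf e_n^\perp\Big),\qquad\chi_{z,h}=\sum_kh_k\cdot A_k .$$
For a single vortex, $u_*(\cdot-h)^{h\cdot A_*}-u_*$ and all its derivatives in $x$ and $h$ are $O(|x|^{-2})$. Hence
$$h\mapsto v_{z+h}^{\chi_{z,h}}-v_z\tag{5}$$
is smooth into every Sobolev space $H^q$, with bounds uniform in $z$ for bounded $h$. Its derivative at zero is $h\mapsto h\cdot T$. In particular, $\nabla_zE(v_z)=\langle E'(v_z),T\rangle$.

By (V1) and the identity $G^*T_{kn}=(1-\prod_{l\ne k}f_l^2)(j_k)_n$,
$$\langle T_{kn},T_{k'n'}\rangle=M\delta_{kk'}\delta_{nn'}+O(e^{-R/2}),\qquad\|G^*T_{kn}\|\lesssim e^{-R/2}.\tag{6}$$
The Poincaré inequality on disks around the centers gives $\|G\chi\|\asymp\|\chi\|_{H^1}$. So $G^*G=-\Delta+\prod_kf_k^2:H^2\to L^2$ has a uniformly bounded inverse.

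**Lemma A.2.** We have $\|E'(v_z)\|+\|LT_{kn}\|\lesssim\varepsilon$, and
$$|\nabla_zE(v_z)-M\nabla\mathcal L|+|E(v_z)-NE(u_*)-M\mathcal L|\lesssim e^{-(1+2\delta)R}.$$

*Proof.* Each vortex is a critical point, so
$$E'(v_z)_\psi=-\sum_{i\ne l}D\psi_i\cdot D\psi_l\prod_{q\ne i,l}\psi_q+\lambda\Big(\sum_l(1-f_l^2)-1+\prod_lf_l^2\Big)\prod_q\psi_q,$$
$$E'(v_z)_A=\sum_l\Big(1-\prod_{q\ne l}f_q^2\Big)j_l .$$
Put $d_i=|x-z_i|$. These expressions and their $z$-derivatives are bounded by $C\sum_{i\ne l}(d_id_l)^{-1/2}e^{-d_i-d_l}$. In elliptic coordinates with foci $z_i,z_l$,
$$\int\frac{e^{-2(d_i+d_l)}}{d_id_l}\,dx=2\pi\int_0^\infty e^{-2r_{il}\cosh s}\,ds=2\pi K_0(2r_{il})\lesssim\varepsilon^2 .$$
This bounds $E'(v_z)$. Differentiating $E'$ along (5) bounds $LT$.

Next, pair $E'(v_z)$ with $T_{kn}$, using $\bar\psi_lD\psi_l=f_l\nabla f_l+ij_l$. Three kinds of terms are negligible.

- Terms that decay away from three distinct centers have integral $O(e^{-5R/4})$, because $d_i+d_k+d_l\ge3R/2$.
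- The term containing $\lambda$ is bounded by $Ce^{-d_k}\sum_{i\ne l}e^{-m(d_i+d_l)}$, and has integral $O(e^{-mR})$.
- Terms bounded by $Ce^{-2d_k-md_l}$ with $l\ne k$ have integral $O(e^{-mR})$.

Since $j_l=(\partial_2B_l,-\partial_1B_l)$, what remains is
$$\sum_{l\ne k}\int\mu(x-z_k)\,\partial_nB_l\,dx,\qquad\mu=2\operatorname{Im}(\overline{D_1\psi_*}\,D_2\psi_*)+(1-f^2)B_* .$$
This equals $\sum_{l\ne k}\partial_nU(z_k-z_l)$, where $U=\mu*B_*$.

The function $\mu$ is radial and $O(e^{-(m+1)r})$, and $\mu=\operatorname{curl}j_*+B_*=(1-\Delta)B_*$. Hence $(1-\Delta)U=\mu*\mu=O(e^{-2r})$. For a radial source $S=O(e^{-2r})$, the decaying solution of $(1-\Delta)X=S$ is
$$X=K_0(r)\int_0^rI_0S\,s\,ds+I_0(r)\int_r^\infty K_0S\,s\,ds=\frac{K_0(r)}{2\pi}\int e^{x_1}S\,dx+O(e^{-2r}),$$
with the same error for $X'$. Taking $S=\mu$ gives $\int e^{x_1}\mu=2\pi\beta$. Taking $S=\mu*\mu$ then gives $U=2\pi\beta^2K_0+O(e^{-2r})$, together with its derivative. This proves the gradient estimate.

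Finally, integrate that estimate along $z+sZ$, and use $E(v_z)\to NE(u_*)$ as $R\to\infty$. ∎

### A.2 Coercivity

Call $\xi\in H^1$ *normal at $z$* if $G^*\xi=0$ and $\langle\xi,T_{kn}\rangle=0$ for all $k,n$.

**Lemma A.3.** If $\xi$ is normal at $z$, then $\langle L\xi,\xi\rangle\gtrsim\|\xi\|_{H^1}^2$.

*Proof.* At a field $(\psi,A)$, set $Q(\xi)=\langle E''\xi,\xi\rangle+\|G^*\xi\|^2$. Integration by parts gives
$$\begin{aligned}Q(\xi)=\int&|\nabla_A\xi_\psi|^2+|\nabla\xi_A|^2+|\psi|^2|\xi_A|^2+4\xi_A\cdot\operatorname{Im}(\overline{\nabla_A\psi}\,\xi_\psi)\\&+\lambda(|\psi|^2-1)|\xi_\psi|^2+2\lambda(\operatorname{Re}\bar\psi\xi_\psi)^2+(\operatorname{Im}\bar\psi\xi_\psi)^2 .\end{aligned}$$
At $u_*$, split an arbitrary $\xi$ into a gauge mode, a translation mode and the orthogonal remainder. The Hessian annihilates both modes, and $\|G^*G\chi\|\gtrsim\|G\chi\|$. So (V2) gives $Q(\xi)\ge c\|\xi\|^2-C\|P\xi\|^2$, where $P$ projects onto the translation modes.

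At $v_z$, choose a partition $\sum_{k=0}^N\vartheta_k^2=1$ with $|\nabla\vartheta_k|\lesssim1/R$. For $k\ge1$, let $\vartheta_k=1$ on $\{d_k\le R/4\}$ and $\vartheta_k=0$ on $\{d_k\ge R/3\}$. Then
$$Q(\xi)=\sum_kQ(\vartheta_k\xi)+O(R^{-2})\|\xi\|^2.$$
On the support of $\vartheta_0$, we have $|\psi|=1+o(1)$ and $\nabla_A\psi=o(1)$ as $R\to\infty$. Hence $Q(\vartheta_0\xi)\ge\frac12\|\vartheta_0\xi\|^2$.

On the $k$-th disk, remove the phase of $\prod_{l\ne k}\psi_l$ by a gauge transformation. The field then differs from a single vortex by $o(1)$ in $C^1$. By normality, the translation component of $\vartheta_k\xi$ is $o(1)\|\xi\|$.

Summing gives $Q(\xi)\ge c\|\xi\|^2-o(1)\|\xi\|_{H^1}^2$. Combine this with $Q(\xi)\ge\frac12\|\nabla\xi\|^2-C\|\xi\|^2$ and $G^*\xi=0$. ∎

### A.3 Proof for Proposition 5.1

**Decomposition.** By (5), the map
$$\Xi(h,\chi,\xi)=(v_z+\xi)^{-\chi-\chi_{z,h}}-v_{z+h}$$
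is smooth from $\mathbb R^{2N}\times H^2\times H^1$ to $H^1$, with uniform bounds near zero. Its derivative at zero is $\xi-G\chi-h\cdot T$.

By (6) and the invertibility of $G^*G$, the implicit function theorem applies uniformly in $z$. For small $\xi$, it gives a unique small $(h,\chi)$, smooth in $\xi$, such that $\Xi$ is normal at $z+h$. Moreover $|h|+\|\Xi\|_{H^1}\lesssim\|\xi\|_{H^1}$.

Starting from (A3), we can therefore write $u(t)$, up to gauge, as $v_{z(t)}+\xi(t)$, with $\xi$ normal and $(z,\xi)$ of class $C^1$. Charts with nearby base points differ by small $H^2$ gauges, so local uniqueness makes them agree. The decomposition continues as long as $\|\xi\|_{H^1}$ and $1/R$ stay small.

**Trapping.** The function $E(v_z+\xi)$ is a quartic polynomial on $H^1$ with uniformly bounded coefficients. Put $\mathcal H=E(u)-E(v_z)$. Lemmas A.2 and A.3 give
$$c\|\xi\|_{H^1}^2-C\varepsilon^2\le\mathcal H\le C\|\xi\|_{H^1}^2+C\varepsilon^2,\qquad\mathcal E\asymp\mathcal L(z)+\|\xi\|_{H^1}^2.\tag{7}$$
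With $\mathcal D=\|E'(u)\|$, we have $\dot{\mathcal E}=-\mathcal D^2$. So $\mathcal E$ stays small, and the decomposition is global. We record that
$$\|\xi\|_{H^1}+e^{-R/2}\lesssim\mathcal E^{2/5},\qquad\varepsilon\lesssim\mathcal E^{4/5},\qquad e^{-(1+2\delta)R}\lesssim\mathcal E^{1+\delta}.$$

**Decay of the Energy.** Pairing $E'(v_z+\xi)$ with $\xi$ and using coercivity gives
$$\|\xi\|_{H^1}\lesssim\mathcal D+\varepsilon.\tag{8}$$
Consequently $\|\xi\|_{H^1}^2\lesssim\mathcal E^{2/5}\mathcal D+\mathcal E^{6/5}$. Pairing with $T$ and using Lemma A.2 now gives
$$\langle E'(v_z+\xi),T\rangle=M\nabla\mathcal L(z)+O(\mathcal E^{1+\delta}+\mathcal E^{2/5}\mathcal D).\tag{9}$$
The left side is $O(\mathcal D)$. By Lemma A.1 and (7), it follows that $\mathcal E\lesssim\mathcal D+\mathcal E^{1+\delta}$. Therefore
$$\mathcal E\lesssim\mathcal D,\qquad 1/\mathcal E(t)\gtrsim t+1/\mathcal E(0).\tag{10}$$

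**Motion of the Centers.** Differentiate the decomposition in the chart based at the current point. For some $\varphi\in H^2$,
$$\partial_t\xi+\dot z\cdot T+G\varphi+\big(i(\varphi+\chi_{z,\dot z})\xi_\psi,\,0\big)=-E'(v_z+\xi).\tag{11}$$
Differentiating normality gives $|\langle\partial_t\xi,T\rangle|+\|G^*\partial_t\xi\|\lesssim|\dot z|\,\|\xi\|$. The fourth term of (11) has $L^2$ norm $O((\|\varphi\|_{H^1}+|\dot z|)\|\xi\|_{H^1})$.

Pairing (11) with $\dot z\cdot T+G\varphi$ and using (6), we obtain $|\dot z|+\|\varphi\|_{H^1}\lesssim\mathcal D$. Pairing it with $T$ and using (9) and (10), we then obtain
$$|\dot z+\nabla\mathcal L(z)|\lesssim\mathcal E^{1+\delta}+\mathcal E^{2/5}\mathcal D\lesssim\mathcal E^{\delta-1}\mathcal D^2=-\frac1\delta\frac d{dt}\mathcal E^\delta .$$
So the error is integrable, and we may define
$$y(t)=z(t)+\int_t^\infty\big(\dot z+\nabla\mathcal L(z)\big)\,dt'.$$
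Then $|y-z|\lesssim\mathcal E^\delta$, and Lemma A.1 gives
$$\dot y=-\nabla\mathcal L(z)=-\nabla\mathcal L(y)+O(\mathcal E^\delta\mathcal L(y)).\tag{12}$$
Thus $\frac d{dt}(1/\mathcal L(y))\asymp1$ and $|\dot y|\lesssim1/(t+t_1)$, which proves (a).

By (10), $\mathcal E\lesssim\mathcal L(y)$ for $t\ge t_1$. If $\xi^0=0$, then $\mathcal E(0)\asymp1/t_1$ by (7), and this bound holds for all $t$. So (12) proves (b).

**The Remainder.** By (7) and (8), $\mathcal H\le C(\mathcal D^2+\varepsilon^2)$. Hence
$$\dot{\mathcal H}=-\mathcal D^2-\langle E'(v_z),T\rangle\cdot\dot z\le-\mathcal D^2+C\varepsilon\mathcal D\le-c\mathcal H+C\varepsilon^2 .$$
By (a), $\varepsilon^2=O(t^{-2}(\log t)^{1/2})$. Gronwall's inequality and (7) give the bound on $\xi$. Lemma A.2 then gives $\mathcal E\sim M\mathcal L(y)$, which proves (c). ∎

## B Convergence to KKT Points

We prove Theorem 4.3. By Lemma 5.2, $\tilde\gamma$ increases strictly to a limit $\gamma_\infty>0$. Since $F=\log t+O(1)$, we have $\rho\sim\gamma_\infty^{-1}\log t$ and $s\asymp\rho\asymp F$. The lemma also gives
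$$\partial_\rho F\to\gamma_\infty,\qquad\partial_\rho\tilde\gamma\asymp\rho^{-3/2},\qquad\int^\infty|\nabla_\perp F|^2\,\frac{ds}s<\infty.\tag{13}$$

**The Direction Converges.** By (4), the speed of $y/\rho$ is at most $|\nabla_\perp F|/\rho+O(e^{-\delta F})$. This is integrable over the times when $|\nabla_\perp F|\le\rho^{-1/4}$.

At all other large times,
$$|\nabla_\perp\tilde\gamma|\gtrsim\rho^{1/4}|\partial_\rho\tilde\gamma|,\qquad\rho|\nabla\tilde\gamma|\lesssim|\nabla_\perp F|.$$
Apply (KL) to $\Gamma=\gamma_\infty-\tilde\gamma$ on $\{R>R_0\}$, with $R_0$ a large constant. At these times it gives $\Psi'(\Gamma)\gtrsim1/|\nabla_\perp F|$. Lemma 5.2 then yields
$$-\frac d{ds}\Psi(\Gamma)\gtrsim\frac{|\nabla_\perp F|}{\rho}.$$
Since $\Psi(\Gamma)$ is nonnegative and decreases at all large times, the curve $y/\rho$ has finite length. Hence $y/\log t$ and $z/\log t$ converge to some $\omega$ with $|\omega|=1/\gamma_\infty$. By Theorem 4.2, $R(\omega)=1$.

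**The Gradient Aligns.** Put $a_e=-\log\ell(r_e)$, so that $F=-\log\sum_ee^{-a_e}$. Then
$$\nabla^2F=\sum_ep_e\nabla^2a_e-\sum_ep_e(\nabla a_e-\nabla F)^{\otimes2}.$$
Here $\nabla^2a_e=O(1/R)$, and the second sum is bounded and positive semidefinite. By (4), $\frac d{ds}|\nabla F|^2\le C/s$ for large $s$.

Suppose that $|\nabla_\perp F|^2\ge3\epsilon>0$ at times $s_n\to\infty$. Since $\partial_\rho F$ converges, $|\nabla_\perp F|^2\ge\epsilon$ on $[e^{-\epsilon/C}s_n,s_n]$ for large $n$. Each such interval contributes at least $\epsilon^2/C$ to the integral in (13), a contradiction. Thus $\nabla F\to\omega/|\omega|^2$.

It follows that $\frac d{dt}(1/\mathcal L)=|\nabla F|^2+o(1)\to|\omega|^{-2}$, and so $t\mathcal L\to|\omega|^2$. Proposition 5.1(c) gives the limit of $t\mathcal E$. Moreover,
$$\sum_etg(r_e(y))\,\nabla r_e(y)=t\mathcal L\,\nabla F\to\omega.\tag{14}$$
The coefficients $tg(r_e)$ are positive and bounded, and they tend to zero when $r_e(\omega)>1$. Also $\nabla r_e(y)\to\nabla r_e(\omega)$. Passing to a subsequence gives (2).

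**Finitely Many Values.** The KKT pairs $(\omega,\alpha)$ form a semialgebraic set. It has finitely many components, and points in one component are joined by piecewise $C^1$ paths. Along such a path,
$$(\tfrac12|\omega|^2)'=\sum_e\alpha_e\,(r_e(\omega))'=0,$$
because $r_e$ takes its least feasible value wherever $\alpha_e>0$. So $|\omega|$ is constant on each component. ∎

## C Realization of Strict KKT Points

We prove Theorem 4.4. All sums in this appendix run over the contacts of $\omega$.

**The Offset.** Put $J_e=\nabla r_e(\omega)$ and $V=\operatorname{span}\{J_e\}$. Note that $\omega\in V$. Because every $\alpha_e$ is positive, the function
$$\zeta\mapsto\sum_e\big(e^{-J_e\cdot\zeta}+\alpha_eJ_e\cdot\zeta\big)$$
is coercive on $V$. At a minimizer $\zeta_V$, the numbers $\alpha_e^*=e^{-J_e\cdot\zeta_V}$ satisfy $\sum_e\alpha_e^*J_e=\omega$.

Let $H=\sum_e\alpha^*_e\nabla^2r_e(\omega)$, which is positive semidefinite. Choose $\zeta^*$ to minimize $\zeta\cdot H\zeta$ on $\zeta_V+V^\perp$. Then $H\zeta^*\in V$.

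For $x\in V^\perp$, we have $x\cdot Hx=\sum\alpha^*_{ik}|x_i-x_k|^2$. Split $V^\perp=X_0\oplus X_1$ orthogonally, where $X_0$ consists of the $x$ with $x_i=x_k$ on every contact. Then $HX_0=0$, and the form is positive definite on $X_1$. The infinitesimal rotation lies in $V^\perp\setminus X_0$, so $X_1\ne\{0\}$.

**The Local Dynamics.** Let $\tau$ solve $\dot\tau=g(\tau)$, with $\tau(0)=\tau_0$ large. Then $tg(\tau)\to1$, so
$$\tau=\log t-\tfrac12\log\log t+\text{const}+o(1).$$
Put $\bar z=\tau_0\omega+\zeta^*$. For $p\in X_1$ with $|p|\le2$, solve (1) with datum $v_{\bar z+p}^{\chi_{\bar z,p}}$, using Appendix F. Here $z^0=\bar z+p$ and $\xi^0=0$, so (3) holds from $t=0$. Write
$$y=\tau\omega+\zeta,\qquad\zeta=\zeta^*+b+x_0+x_1,\qquad(b,x_0,x_1)\in V\times X_0\times X_1 .$$
Initially, $(b,x_0,x_1)=(0,0,p)+O(e^{-\delta\tau_0})$.

Consider the region $|b|\le\tau^{-1/2}$, $|x_0|\le1$, $|x_1|\le3$. There, for each contact,
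$$\frac{g(r_e(y))}{g(\tau)}=\alpha_e^*e^{-J_e\cdot b}+O(\tau^{-1}),\qquad\nabla r_e(y)=J_e+\tau^{-1}\nabla^2r_e(\omega)\zeta+O(\tau^{-2}).$$
For the other pairs, the first ratio is exponentially small. Also, $X_0$ is exactly orthogonal to $\nabla r_e(y)$ for every contact. Projecting (3), and writing primes for $d/d\tau$, we get
$$b\cdot b'\le-c|b|^2+C|b|/\tau,\qquad|x_0'|\lesssim e^{-c\tau},\qquad\tau\,x_1\cdot x_1'\ge c|x_1|^2-C\tau^{-1/2}|x_1|.\tag{15}$$
For large $\tau_0$, the bounds on $b$ and $x_0$ therefore hold strictly as long as $|x_1|\le3$. Moreover, $|x_1|$ has positive derivative when it equals $1$.

**Shooting.** The curve $y$ depends continuously on $p$, uniformly on bounded time intervals. For $z$, this follows from Appendix F and the local uniqueness of the decomposition. For $y$, (12) gives
$$y(t)=z(t')+\int_t^{t'}\nabla\mathcal L(z)+O(t'^{-\delta})$$
uniformly in $p$, and we let $t'\to\infty$.

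Suppose that $t_p=\inf\{t\ge0:|x_1(t)|\ge1\}$ is finite for every $p$. By transversality, $t_p$ is continuous in $p$. Then $p\mapsto x_1(t_p)/|x_1(t_p)|$ maps the ball continuously to the unit sphere of $X_1$. On $|p|=2$ we have $t_p=0$, so the map is close to $p/2$ there and has degree one. This is impossible.

Thus $|x_1|<1$ for all time for some $p$. For this solution, $b\to0$ and $x_0$ converges. The last inequality in (15) forces $x_1\to0$, since otherwise $|x_1|$ would grow at least like a power of $\tau$. So $y-\tau\omega$ converges, and $y-z\to0$ completes the proof. ∎

## D Attractors

We prove Theorem 4.5. Let $\rho_*$ be the common norm on $\mathcal K$. Fix a small $r>0$. By compactness, feasible points at distance exactly $r$ from $\mathcal K$ have norm at least $\rho_*+c$, for some $c>0$.

The curve $x(t)=y(t)/R(y(t))$ is feasible. By Proposition 5.1(a), $x(t_1)$ is within $o(1)$ of $\mathcal K$ as $\eta\to0$. For $t\ge t_1$, monotonicity gives
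$$|x(t)|=\frac1{\bar\gamma(y(t))}\le\frac1{\tilde\gamma(y(t))}\le\frac1{\tilde\gamma(y(t_1))}=\rho_*+o(1).$$
So $x(t)$ stays within distance $r$ of $\mathcal K$. Its limit $\omega$ is a KKT point with $\rho_*\le|\omega|\le\rho_*+o(1)$. KKT points have finitely many norms, so $|\omega|=\rho_*$ for small $\eta$. Hence $\omega\in\mathcal K$.

The global minimizers clearly form a minimizing set. For the hexagon, consider a lattice row with $n$ points and unit direction $\mathbf d$. Give its $i$-th edge the multiplier $i(n-i)/3$. The row is symmetric about the line $\mathbf d^\perp$, so it contributes $\frac23(\omega_l\cdot\mathbf d)\mathbf d$ to the right side of (2) at each of its points $\omega_l$. The three lattice directions together contribute $\omega_l$. Thus the hexagon is a strict KKT point.

Now take a feasible point near a rotated hexagon. Moving its centroid to the origin strictly lowers its norm, unless it is already centered. Write the centered point as $\omega+x$, where $\omega$ is the nearest rotated hexagon. Then $x$ is orthogonal to the infinitesimal rigid motions.

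The hexagon consists of triangles glued along edges, so only rigid motions annihilate all the contact gradients $J_e$. Hence $\sum_e|J_e\cdot x|\gtrsim|x|$. Feasibility gives $J_e\cdot x\ge-C|x|^2$. Therefore
$$\tfrac12|\omega+x|^2-\tfrac12|\omega|^2\ge\sum_e\alpha_eJ_e\cdot x\ge c|x|-C|x|^2,$$
which is positive for small $x\ne0$. ∎

## E At Most Four Vortices

We prove Theorem 4.6.

### E.1 The KKT Points

Summing (2) shows that the centroid is zero. If the points are collinear, summing (2) over the first $k$ of them shows that the $k$-th gap has a positive multiplier. So $\omega$ is the chain, with multipliers $k(N-k)/2$.

Otherwise we use a stress matrix, as in Connelly (1982). Let $\Omega$ be the symmetric matrix with zero row sums and off-diagonal entries $1/N-\alpha_{ik}$. By (2), each row of $\Omega$ is an affine dependency among the points. For $N=3$ this forces $\Omega=0$, which gives the equilateral triangle.

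For $N=4$, the dependencies are spanned by one vector $a$, so $\alpha_{ik}=\frac14-\kappa a_ia_k$ for some $\kappa$. Four planar points cannot all touch each other. Hence $\max_{i\ne k}\kappa a_ia_k=\frac14$, and every pair that misses this maximum is a contact.

*Case 1: $a$ has two positive and two negative entries.* The points form a convex quadrilateral, whose diagonals join entries of equal sign. If $\kappa<0$, the diagonals are crossing unit segments, which violates feasibility. So $\kappa>0$, all four sides are contacts, and $\omega$ is a rhombus.

*Case 2: up to sign and order, $a_1\ge a_2\ge a_3\ge0>a_4$.* Here $a_2>0$, and $\omega_4$ lies in the triangle of the other points. If $\kappa<0$, that triangle has unit sides, which violates feasibility. So $\kappa>0$, and $\omega_4$ touches the other three points.

If $a_3<a_2$, then $13$ and $23$ are contacts too. The vectors $\omega_i-\omega_4$ then lie in a sector of $120^\circ$, so $\omega_4$ is outside the triangle, a contradiction. Hence $a_2=a_3$. We get the star if $a_1=a_2$. If $a_1>a_2$, then $23$ is a contact, and we get the triangle with an attached segment.

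Conversely, the sides of a rhombus carry multipliers $1/2$, and the edges of the star carry $1$. The last shape has $a=(\sqrt3,1,1,-2-\sqrt3)$ and $\kappa=1/(4\sqrt3)$. So all these KKT points except the diamond are strict, and Theorem 4.4 realizes them.

Global minimizers of (P) are KKT points, because dilation strictly increases every $r_e$. The rhombi have $|\omega|^2=2$, and the other three shapes have larger values. So the diamond is a global minimizer.

### E.2 The Diamond Is Not a Limit

Suppose that the limit shape is the diamond, with short diagonal $12$ and long diagonal $34$. Use the time $\tau=\log t$, and put $w_e=tg(r_e(y))$. Then
$$y'=\sum_ew_e\nabla r_e+O(e^{-\delta\tau}).$$
The five contact gradients are independent. So (14) gives $w_e\to\frac12$ on the four sides and $w_{12}\to0$. Also $w_{34}=O(e^{-c\tau})$, while $w_{12}=e^{-o(\tau)}$ because $r_{12}/\tau\to1$.

Let $\bar r$ be the mean side length, and let $\Delta\in\mathbb R^4$ collect the deviations of the sides from $\bar r$. Then $\Delta\to0$. The side weights are $\bar w(\mathbf 1-\Delta)+o(|\Delta|)$, where $\bar w=tg(\bar r)\to\frac12$.

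Since the side gradients are independent, there is an exact rhombus $y^\diamond$ of side $\bar r$ with $|y-y^\diamond|\lesssim|\Delta|$. The gradients $\nabla r_e$ at $y$ and $y^\diamond$ differ by $O(|\Delta|/\tau)$. Let $J$ be the Jacobian of the four side lengths at $y^\diamond$. The symmetries of a rhombus act transitively on its sides, so $JJ^\top\mathbf1$ and $J\nabla r_{12}(y^\diamond)$ are multiples of $\mathbf1$. Hence
$$\Delta'=-\bar wJJ^\top\Delta+o(|\Delta|)+O(e^{-c\tau}).$$
The matrix $JJ^\top$ is uniformly positive definite, so $\Delta=O(e^{-c'\tau})$ for some $c'>0$.

Equal forces along the sides of an exact rhombus generate a dilation, which preserves ratios of distances. Therefore
$$\Big(\log\frac{r_{12}}{r_{34}}\Big)'=\frac{2w_{12}}{r_{12}}+O(e^{-c'\tau})>0$$
for large $\tau$. The ratio thus increases to its limit $1/\sqrt3$, so $r_{34}^2\ge3r_{12}^2$. Since $r_{12}^2+r_{34}^2=4\bar r^2+o(1)$, we get $r_{12}\le\bar r+o(1)$. This gives $\liminf w_{12}\ge\frac12$, contradicting $w_{12}\to0$. ∎

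## F Solutions with Smooth Data

Appendix C uses the following standard fact; compare Demoulini and Stuart (1997).

**Lemma F.1.** For $\xi^0\in\bigcap_qH^q$, equation (1) has a solution satisfying (A1) with $u(0)=v_z+\xi^0$. On bounded time intervals, it depends continuously on $\xi^0$.

*Proof.* Keep $z$ fixed. Write $u=v_z+\xi$ and $\varphi=\operatorname{div}\xi_A$, and consider
$$\partial_tu=-E'(u)+(i\varphi\psi,\nabla\varphi).$$
This is a semilinear heat system for $\xi$ with bounded smooth coefficients. Its nonlinear terms are of the forms $\xi\nabla\xi$, $\xi^2$ and $\xi^3$. In two dimensions it is locally well posed in $H^1$, with persistence of regularity and continuous dependence. So it suffices to bound $\|\xi\|_{H^1}$ on bounded intervals.

The added term is a gauge mode, so $\frac d{dt}E=-\|E'(u)\|^2$. The equation $\partial_t\varphi-\Delta\varphi=-\operatorname{div}E'(u)_A$ then bounds $\sup_t\|\varphi\|^2+\int\|\nabla\varphi\|^2\,dt$. Next, $\frac d{dt}\|\xi\|\lesssim\|E'(u)\|+\|\varphi\|_{H^1}$ bounds $\|\xi\|$.

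The energy controls $\operatorname{curl}\xi_A$, and with $\varphi$ this bounds $\|\xi_A\|_{H^1}$. It also controls $\nabla_A\psi$ and $1-|\psi|^2$ in $L^2$, which then bounds $\|\nabla\xi_\psi\|$.

Finally, $u^\chi$ with $\chi=-\int_0^t\varphi\,dt'$ solves (1). ∎
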